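# Efficient Specification Testing for the Fixed Design Spatial Regression Model with Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test a given regression function against Hölder alternatives separated in $L_2$, from observations on an $N$-dimensional lattice. For stationary ergodic error fields with a smooth law, we find the limit of the minimax second-type error. It depends on the errors only through their Fisher information per site, and no mixing condition is needed. Under polynomial mixing, one test that uses neither the law nor the covariance of the errors attains the same limit.

**Résumé.** Nous testons une fonction de régression contre des alternatives höldériennes séparées dans $L_2$, sur un réseau de dimension $N$. Pour des erreurs stationnaires ergodiques de loi régulière, la limite du risque minimax est déterminée par l'information de Fisher par site. Sous une condition de mélange polynomial, un test qui n'utilise pas la loi des erreurs atteint cette limite.

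*AMS Subject Classification:* 62G10, 62M40, 62C20.
*Keywords:* exact separation constant, Fisher information, random field, adaptive test.

## 1. Introduction

Images, field trials and remote sensing produce lattice data whose errors are dependent and often far from Gaussian. Before using a trend model on such data, one wants to test it and to know how small a departure can be detected.

For $n$ independent observations and alternatives of smoothness $\beta$ in $N$ variables, the $L_2$ separation rate is $n^{-2\beta/(4\beta+N)}$; see [9], [11], [13]. Exact asymptotics were found in [7] for ellipsoids in Gaussian white noise. They were extended to Besov bodies [15], kernel tests [8], regression [4], [14] and adaptive testing [16]. For Hölder classes, exact constants for separation in the supremum norm are given in [17], [23]. With independent non-Gaussian errors, the Fisher information replaces the inverse variance [10], [23]. For dependent errors, [12] and [20] construct specification tests, and [18] gives rates in a sequence model.

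The closest work is that of Bouka [1], who considers the model
$$Y_i=r(x_i)+\epsilon_i,\qquad i\in\mathcal I_{\mathbf n},\tag{1.1}$$
with $\hat{\mathbf n}$ sites and a centred strictly stationary field $(\epsilon_i)$, and the problem
$$H_0:r=r_0\quad\text{versus}\quad H_1:r\in\Lambda(\rho)=\{r\in\Sigma(\beta,L,M):\|r-r_0\|_2\ge\rho\}.\tag{1.2}$$
His main result is that $\psi_{\mathbf n}=\hat{\mathbf n}^{-2\beta/(4\beta+N)}$ is the minimax rate when $N\le3$ and $\beta\ge(3N-1)/8$. The errors are bounded and mixing, with a known Matérn correlation that is set to zero between the cells of a partition. The lower bound requires Gaussian errors.

We show, for every $N$ and every $\beta>N/4$, that the minimax second-type error at level $\alpha_1$ and distance $a\psi_{\mathbf n}$ converges to
$$\Phi\Big(\Phi^{-1}(1-\alpha_1)-\frac{\kappa J}{\sqrt2}\,a^{2+N/(2\beta)}L^{-N/(2\beta)}\Big).$$
Here $\kappa=\kappa(\beta,N)$ is the value of an extremal problem and $J$ is the Fisher information per site of the error field. The field must have a smooth law, but it need only be ergodic, and its covariances need not be summable. Under a mixing condition of the type used in [1], the limit is attained without knowing the law.

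Section 2 fixes notation and Section 3 defines the tests. The assumptions and results are in Section 4, comments in Section 5 and proofs in Section 6.

## 2. Notation and Minimax Principle

Let $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, $\hat{\mathbf n}=n_1\cdots n_N$ and $x_i=(i_1/n_1,\dots,i_N/n_N)$ for $i\in\mathbb Z^N$. Limits are taken along a sequence of lattices with $\hat{\mathbf n}\to\infty$.

Write $\beta=s+\delta$ with $s$ an integer and $0<\delta\le1$, and put
$$[g]_Q=\max_{|\lambda|=s}\ \sup_{x\ne x'\in Q}\frac{|D^\lambda g(x)-D^\lambda g(x')|}{\|x-x'\|^\delta}.$$
The class $\Sigma(\beta,L,M)$ consists of the $r\in C^s([0,1]^N)$ whose derivatives of order at most $s$ are $\delta$-Hölder with constant $L$, with $\|r\|_\infty\le M$ and, if $\beta>1$, $\|\nabla r\|_\infty\le M$.

For a configuration $y=(y_j)_{j\in\mathbb Z^N}$, let $(\theta_iy)_j=y_{i+j}$ and $\partial_j=\partial/\partial y_j$. We write $|v|$ for the $\ell_2$ norm of a vector, and $\|B\|$ and $\|B\|_F$ for the operator and Frobenius norms of a matrix.

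The errors of a test $\Delta_{\mathbf n}$ are
$$R_0(\Delta_{\mathbf n})=\mathbb P_{r_0}(\Delta_{\mathbf n}=1),\qquad R_1(\Delta_{\mathbf n},\rho)=\sup_{r\in\Lambda(\rho)}\mathbb P_r(\Delta_{\mathbf n}=0).$$
Fix $\alpha_1\in(0,1)$ and $z=\Phi^{-1}(1-\alpha_1)$. We seek the smallest limit of $R_1(\Delta_{\mathbf n},a\psi_{\mathbf n})$ subject to
$$\limsup R_0(\Delta_{\mathbf n})\le\alpha_1.\tag{2.1}$$

## 3. The Optimal Test Procedure

Let $\mathcal C$ be the convex set of square integrable functions $C(t)=\mathbb EX(0)X(t)$, where $X$ is a strictly stationary field on $\mathbb R^N$ with $C^s$ paths, $\mathbb EX(0)^2<\infty$ and $[X]_{\mathbb R^N}\le1$ almost surely. Define
$$\kappa=\inf\{\|C\|_2:C\in\mathcal C,\ C(0)=1\}.\tag{3.1}$$
By Lemma 6.1, $0<\kappa<\infty$. Let $C_*$ be the element of least norm in the $L_2$ closure of $\{C\in\mathcal C:C(0)=1\}$, and let $K_*=C_*/\kappa$. This function is even, $\|K_*\|_2=1$ and $|K_*|\le1/\kappa$.

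Fix $a>0$ and put
$$p=\frac N{4\beta},\quad\rho=a\psi_{\mathbf n},\quad h=\Big(\frac\rho L\Big)^{1/\beta},\quad u=\frac{\kappa\,\hat{\mathbf n}\rho^2h^{N/2}}{\sqrt2}=\frac{\kappa\,a^{2+2p}}{\sqrt2\,L^{2p}}.$$
For $\eta\in(0,1)$, Lemma 6.3 constructs from $K_*$ a smooth even kernel $K=K_\eta$, with $\|K\|_2=1$ and compact support in $\mathbb R^N\setminus\{0\}$. Set
$$B_{ij}=\frac{\chi(x_i)\chi(x_j)}{\sqrt2\,\hat{\mathbf n}h^{N/2}}K\Big(\frac{x_i-x_j}h\Big),\tag{3.2}$$
where $\chi(x)=\min\{1,(h^{-1}\operatorname{dist}(x,\mathbb R^N\setminus[0,1]^N)-1)_+\}$. Let $Z_i=Y_i-r_0(x_i)$ on $\mathcal I_{\mathbf n}$ and $Z_i=0$ elsewhere. Cut $[0,1]^N$ into $k^N$ equal cubes, and let $\mathcal A_k$ be the event that the average of $Z$ over one of them exceeds $1/k$ in absolute value.

**Known error law.** With the scores $\xi_i$ and the information $J$ of Assumption 3, put
$$T_{\mathbf n}=\frac1J\sum_{i,j}B_{ij}\,\xi_i(Z)\xi_j(Z),\qquad\overline\Delta_{\mathbf n}=\mathbf 1_{\{T_{\mathbf n}>z\}\cup\mathcal A_k}.$$
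Here $k\to\infty$ so slowly that $\mathbb P_{r_0}(\mathcal A_k)\to0$, which the mean ergodic theorem allows.

**Unknown error law.** Enumerate as $F_1,F_2,\dots$ the functions $\cos\langle t,y\rangle$ and $\sin\langle t,y\rangle$, where $t$ is a finitely supported rational vector indexed by $\mathbb Z^N$. Write $\dot F=\sum_j\partial_jF$. For $d\ge2$, take $\mathbf F=(F_1,\dots,F_d)^T$ and $\eta=1/d$.

A bar denotes an average over $\mathcal I'=\{i:\chi(x_i)>0\}$. With $q=\lfloor\log\log\hat{\mathbf n}\rfloor$, put
$$U_i=\mathbf F(\theta_iZ)-\overline{\mathbf F(\theta_\cdot Z)},\qquad\hat\mu=\overline{\dot{\mathbf F}(\theta_\cdot Z)},$$
$$\hat S=\frac1{\hat{\mathbf n}}\sum_{i,j\in\mathcal I'}\prod_{k=1}^N\Big(1-\frac{|i_k-j_k|}q\Big)_+U_iU_j^T,\qquad\hat{\mathbf c}=(\hat S+d^{-1}\mathrm{Id})^{-1}\hat\mu.$$
The test $\Delta^{(d)}_{\mathbf n}$ rejects if $\mathcal A_{\lfloor\log\hat{\mathbf n}\rfloor}$ occurs, if $|\bar Z|>\hat{\mathbf n}^{-1/2}\log\hat{\mathbf n}$, or if
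$$\sum_{i,j}B_{ij}(\hat{\mathbf c}^TU_i)(\hat{\mathbf c}^TU_j)-z\,\hat{\mathbf c}^T\hat S\hat{\mathbf c}>1/d.\tag{3.3}$$
Reaching efficiency by combining more and more moment functions is an idea from adaptive estimation; see [21].

## 4. Assumptions and Main Results

### 4.1. Assumptions

Throughout, $\epsilon=(\epsilon_i)_{i\in\mathbb Z^N}$ is strictly stationary, integrable and centred.

**Assumption 1.** For some $\gamma>2/(4\beta+N)$, eventually $\min_kn_k\ge\hat{\mathbf n}^\gamma$.

**Assumption 2.** We have $r_0\in\Sigma(\beta,L',M')$ with $L'<L$ and $M'<M$, and $[r_0]_Q\to0$ uniformly as the side of the cube $Q$ tends to $0$.

**Assumption 3 (smooth law).** The field is ergodic. For every finitely supported $v$, the law of $\epsilon+v$ has a density $e^{\mathcal H(v,y)}$ with respect to that of $\epsilon$. On configurations of polynomial growth,
$$\mathcal H(0,y)=0,\qquad\frac{\partial\mathcal H}{\partial v_i}(v,y)=\xi_i(y-v),\qquad\xi_i=\xi_0\circ\theta_i.$$
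The function $\xi_0$ is $C^3$ in every finite set of coordinates. For some bounded function $\omega$ that decreases faster than every power,
$$|\xi_0(y)-\xi_0(y')|\le\sum_j\omega(\|j\|)|y_j-y_j'|,\qquad|\partial_{j_1}\cdots\partial_{j_k}\xi_0|\le\omega(\max_l\|j_l\|)\quad(1\le k\le3).$$
Finally, $J:=\sum_j\mathbb E\,\partial_j\xi_0(\epsilon)>0$.

By (6.6) below, $J=\sum_j\mathbb E\,\xi_0(\epsilon)\xi_j(\epsilon)$. This is the Fisher information per site for a common shift.

**Assumption 4 (mixing).** We have $\mathbb E\epsilon_0^4<\infty$. For finite sets $E_1,E_2$, the strong mixing coefficient between $(\epsilon_i)_{i\in E_1}$ and $(\epsilon_i)_{i\in E_2}$ is at most $c_0\min(|E_1|,|E_2|)\operatorname{dist}(E_1,E_2)^{-\nu}$, where
$$\nu>7N,\qquad\hat{\mathbf n}(\min_kn_k)^{-\nu}\to0,\qquad h^{-N/2}(h\min_kn_k)^{N-\nu}\to0.$$

**Remark 1.** When the $n_k$ are comparable, Assumption 1 means $\beta>N/4$, and the conditions on $\nu$ mean $\nu>\max\{7N,4\beta N/(4\beta-N)\}$. This follows from the condition $\nu>4(4\beta+N)$ of [1] throughout the range of that paper, except possibly when $N=1$ and $\beta<0.29$.

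Assumption 1 is nearly necessary. If $n_k=o(\hat{\mathbf n}^{2/(4\beta+N)})$, then a small multiple of $n_k^{-\beta}\sin(2\pi n_kt_k)$ is a permitted perturbation of $r_0(t)$. It vanishes on the design, and its norm is much larger than $\psi_{\mathbf n}$.

The last condition of Assumption 2 holds for polynomials of degree at most $s$. For non-integer $\beta$, it holds for every $r_0$ of higher Hölder smoothness. Without it, the set of differences $r-r_0$ lies between $\Sigma(\beta,L-L',M-M')$ and $\Sigma(\beta,L+L',M+M')$, so the results for the null function $0$ still give the rate.

**Remark 2 (examples).** Put $\tau^2=\sum_j\operatorname{Cov}(\epsilon_0,\epsilon_j)$.

(a) A Gaussian field with rapidly decreasing covariances and positive spectral density satisfies Assumption 3, by the Cameron–Martin formula. Here $\xi$ is the inverse covariance operator and $J=1/\tau^2$. Such a field also satisfies Assumption 4 [6, §2.1]. This covers the Matérn models of [1].

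(b) Let $\epsilon=\varphi*e$, where the filter $\varphi$ is rapidly decreasing with a non-vanishing Fourier transform. Let the $e_i$ be independent and centred, with finite variance and density $\exp(-\Psi)$, where $\Psi\in C^4$ has bounded derivatives of orders 2 to 4. If $\varphi^-$ is the inverse filter, Kakutani's theorem gives Assumption 3 with
$$\xi_0(y)=\sum_k\varphi^-_k\Psi'((\varphi^-*y)_k),\qquad J\tau^2=\operatorname{Var}(e_0)\,\mathbb E\Psi'(e_0)^2.$$
Mixtures of two normal laws make $J\tau^2$ arbitrarily large, with any prescribed Matérn covariance. Finite filters also satisfy Assumption 4.

(c) Assumption 3 holds for every centred ergodic Gibbs field with $J>0$ whose translation invariant, finite-range $C^4$ potential has bounded derivatives of orders 2 to 4. This follows from the form of the conditional densities. Uniqueness of the Gibbs measure is not needed.

(d) Let $\sigma$ be the planar Ising model at its critical coupling $\vartheta$. It is centred and ergodic, with positive, non-summable correlations [19]. Let $P$ have entries $c$ on the diagonal, $\vartheta$ between neighbours and $0$ elsewhere. Put $\epsilon=P\sigma+\zeta$, with $\zeta\sim\mathcal N(0,P)$ independent of $\sigma$.

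Given the other spins, the odds of $\sigma_i=1$ are $\exp(2\vartheta\sum_{j\sim i}\sigma_j)$. Observing $\epsilon$ multiplies them by $\exp(2\epsilon_i-2\vartheta\sum_{j\sim i}\sigma_j)$. So, given $\epsilon$, the spins are independent with odds $e^{2\epsilon_i}$. Averaging the Cameron–Martin density over them gives Assumption 3 with
$$\xi_i(y)=(P^{-1}y)_i-\tanh y_i,\qquad J=(c+4\vartheta)^{-1}-\mathbb E\cosh^{-2}\epsilon_0.$$
The last term is exponentially small in $c$. Thus $J>0$ for large $c$, although $\tau^2=\infty$.

### 4.2. Results

The first three theorems use no mixing condition.

**Theorem 4.1.** *Under Assumptions 1 and 3 and under $H_0$, $T_{\mathbf n}\xrightarrow{D}\mathcal N(0,1)$.*

**Theorem 4.2.** *Under Assumptions 1–3, $R_0(\overline\Delta_{\mathbf n})\to\alpha_1$ and*
$$\limsup R_1(\overline\Delta_{\mathbf n},a\psi_{\mathbf n})\le\Phi(z-(1-\eta)Ju).$$
*If $\eta\to0$ slowly enough, the same holds with the bound $\Phi(z-Ju)$.*

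**Theorem 4.3.** *Under Assumptions 1–3, all tests satisfying (2.1), including those that use the error law, have*
$$\liminf R_1(\Delta_{\mathbf n},a\psi_{\mathbf n})\ge\Phi(z-Ju).$$

Hence a second-type error $\alpha_2<1-\alpha_1$ is attainable for $a>a^*$ and unattainable for $a<a^*$, where
$$a^*=\Big(\frac{\sqrt2\,L^{2p}\,(z-\Phi^{-1}(\alpha_2))}{\kappa J}\Big)^{2\beta/(4\beta+N)}.$$

For an unknown law, put $\mu(F)=\mathbb E\dot F(\epsilon)$, $\sigma^2(F)=\sum_j\operatorname{Cov}(F(\epsilon),F(\theta_j\epsilon))$ and
$$J^*=\sup\{2\mu(F)-\sigma^2(F):F\in\operatorname{span}(F_1,F_2,\dots)\}.$$

**Theorem 4.4.** *Let Assumptions 1 and 2 hold and fix $\nu$. There is a sequence $d\to\infty$, not depending on the error law, such that for every field satisfying Assumption 4 the tests $\Delta^{(d)}_{\mathbf n}$ satisfy (2.1) and*
$$\limsup R_1(\Delta^{(d)}_{\mathbf n},a\psi_{\mathbf n})\le\Phi(z-J^*u).$$
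*One always has $1/\tau^2\le J^*\le\infty$. If Assumption 3 also holds, then $J^*=J$, so these tests attain the bound of Theorem 4.3.*

For Lipschitz alternatives, $\kappa$ is close to the corresponding constant $\kappa_0$ for Sobolev ellipsoids [7], [14].

**Proposition 4.1.** *Let $\beta=1$ and let $v_N$ be the volume of the unit ball. Then*
$$\kappa_0\le\kappa\le\Big(\frac{12}{\pi^2}\Big)^{N/4}\kappa_0,\qquad\kappa_0^2=\frac{2(2\pi)^N(N+2)}{v_N(N+4)}\Big(\frac N{N+4}\Big)^{N/2}.$$
*In particular, $1.298<\kappa(1,1)<1.364$.*

## 5. Concluding Remarks

The results improve the main theorem of [1] in four respects.

- The unspecified constants are replaced by the limit of the minimax error, in every dimension and for all $\beta>N/4$.
- The lower bound holds for dependent non-Gaussian errors. The covariance does not determine the answer, as Remark 2(b) shows.
- For a known smooth law, ergodicity replaces mixing. The rate $\psi_{\mathbf n}$ can persist under long-range dependence, as in Remark 2(d).
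- Under mixing, neither the covariance nor the law has to be known.

We keep the stationary model (1.1) and do not cut correlations between cells. Bounded errors are covered by Theorem 4.4 but not by Theorem 4.3. Some regularity is necessary for the lower bound. For independent uniform errors on $[-1,1]$ and $F$ depending on one site, $\mu(F)=(F(1)-F(-1))/2$ is not controlled by the variance, so $J^*=\infty$.

We have no closed form for $\kappa$. The kernel and the slowly varying tuning sequences come from existence arguments, and the tests use $\beta$, $L$ and $a$. Adaptation to these parameters is not treated.

## 6. Proofs of Main Results

### 6.1. Preliminary Lemmas

The letter $c$ denotes constants not depending on $\mathbf n$. Put $b=\hat{\mathbf n}h^N$ and $\ell=h\min_kn_k$. By Assumption 1, both eventually exceed a positive power of $\hat{\mathbf n}$. Also, $\hat{\mathbf n}b\rho^4$ is constant and $b\rho^2\asymp h^{N/2}\to0$.

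On the unit cube, for every $e>0$,
$$\|g\|_{C^s}\le e[g]+c_e\|g\|_2.\tag{6.1}$$
Otherwise there would be functions with $\|g_j\|_{C^s}=1$, $[g_j]\le1/e$ and $\|g_j\|_2\to0$, contradicting the Arzelà–Ascoli theorem.

A *tile* on a cube $Q$ is a function $G\in C^s(\mathbb R^N)$, supported in the interior of $Q$, for which
$$[\![G]\!]=\max\Big\{[G]_{\mathbb R^N},\ 2\max_{|\lambda|=s}\sup_{x\in\operatorname{int}Q}\frac{|D^\lambda G(x)|}{\operatorname{dist}(x,\partial Q)^\delta}\Big\}<\infty.$$
A sum of tiles with $[\![G]\!]\le1$, placed on distinct cubes of a grid, has Hölder seminorm at most $1$. For two points in the same cube this follows from the first term. For points $x,x'$ in different cubes, the second term bounds both derivatives by $\|x-x'\|^\delta/2$.

Write $\mathcal E_K(g)=\iint K(x-x')g(x)g(x')\,dx\,dx'$, so that $|\mathcal E_K(g)|\le\|K\|_1\|g\|_2^2$. The next lemma plays the role of the saddle point argument for ellipsoids [7], [15].

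**Lemma 6.1.** *We have $0<\kappa<\infty$, and every tile $G$ on $Q$ satisfies*
$$\mathcal E_{K_*}(G)\ge\kappa\{(1+p)\|G\|_2^2-p|Q|[\![G]\!]^2\}.$$

*Proof.* Replacing $X$ by $t^\beta X(\cdot/t)$ preserves $[X]$. It multiplies $C(0)$ by $t^{2\beta}$ and $\|C\|_2$ by $t^{2\beta+N/2}$. Hence
$$\|C\|_2\ge\kappa\,C(0)^{1+p}\qquad(C\in\mathcal C).\tag{6.2}$$

By homogeneity, assume $[\![G]\!]=1$. Repeat $G$ over the grid generated by $Q$, with independent random signs, and shift the result uniformly over $Q$. This gives a stationary field, so
$$C_G(t)=|Q|^{-1}\int G(x)G(x+t)\,dx$$
belongs to $\mathcal C$. In particular $\kappa<\infty$.

Choose a bounded $\phi$ with integral $1$ and vanishing moments of orders $1,\dots,s$. Rescale it to a support so small that Taylor's formula gives $|X(0)-\int\phi X|\le1/2$ whenever $[X]\le1$. If $C(0)=1$, then $1/4\le\mathbb E(\int\phi X)^2\le\|C\|_2\|\phi\|_1\|\phi\|_2$. Thus $\kappa>0$.

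Convexity of $\mathcal C$, (6.2) and a passage to the limit give
$$\|(1-t)C_*+tC_G\|_2\ge\kappa(1-t+tC_G(0))^{1+p},\qquad0\le t\le1,$$
with equality at $t=0$. Differentiating there yields $\langle K_*,C_G\rangle\ge\kappa\{(1+p)C_G(0)-p\}$. Multiply by $|Q|$. ∎

**Lemma 6.2.** *Let $e>0$, and let $w$ be smooth, with $0\le w\le1$ and compact support in $(0,1)^N$. There is $c=c(w,e)$ such that, for every cube $Q=x+[0,R]^N$ and every $g\in C^s(Q)$,*
$$[\![w((\cdot-x)/R)\,g]\!]^2\le(1+e)[g]_Q^2+cR^{-2\beta-N}\int_Qg^2.$$

*Proof.* By scaling, take $Q=[0,1]^N$. The support of $w$ stays away from $\partial Q$, so Leibniz's rule gives $[\![wg]\!]\le[g]_Q+c_w\|g\|_{C^s}$. Apply (6.1) with a small parameter and square. ∎

For a vector $v$ indexed by $\mathbb Z^N$, put $|\nabla v|=\sum_{\|j\|=1}|\theta_jv-v|$. For a sequence $r=r_{\mathbf n}\in\Lambda(\rho)$, let $f_i=(r-r_0)(x_i)$ on $\mathcal I_{\mathbf n}$ and $f_i=0$ elsewhere, and let $V=\|r-r_0\|_2^2/\rho^2\ge1$.

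**Lemma 6.3.** *Let Assumptions 1 and 2 hold. For each $\eta\in(0,1)$ there is a kernel $K$ as in Section 3 such that, for every such sequence,*
$$|f|^2\sim\hat{\mathbf n}\rho^2V,\qquad|\nabla f|=o(|f|),\qquad f^TBf\ge(1-\eta-o(1))\,uV.$$

*Proof.* Let $g(x)=(r-r_0)(hx)/\rho$ on $\Omega=[0,1/h]^N$, and $g=0$ elsewhere. Then $\|g\|_2^2=V|\Omega|$. By Assumption 2, $[g]_Q\le1+o(1)$ uniformly over cubes $Q\subset\Omega$ of bounded side.

*Boundary.* Let $\Omega_R$ be the set of points of $\Omega$ within distance $R$ of its boundary. Fix $S\ge R$ and partition $\Omega$ into equal cubes of side between $S$ and $2S$. On each of them, (6.1) gives
$$\sup_Qg^2\le c\Big(S^{2\beta}+S^{-N}\int_Qg^2\Big),$$
with $c$ independent of $S$. The set $\Omega_R$ meets $O(h^{1-N})$ cubes, each in volume at most $cRS^{N-1}$. So $\int_{\Omega_R}g^2\le cRS^{-1}\|g\|_2^2+O(h^{1-N})$. Since $S$ is arbitrary,
$$\int_{\Omega_R}g^2=o(\|g\|_2^2).\tag{6.3}$$

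*Discretization.* The rescaled lattice cells have diameter at most $e_{\mathbf n}=\sqrt N/\ell\to0$. Put $g^\sharp(x)=\sup_{\|t\|\le e_{\mathbf n}}|g(x+t)-g(x)|$. By (6.1) on unit cubes,
$$g^\sharp(x)^2\le c\Big(1+\int_{x+[-2,2]^N}g^2\Big).$$
At distance more than $e_{\mathbf n}$ from $\partial\Omega$, this bound gains a factor $e_{\mathbf n}^{2\min(\beta,1)}$ inside $\Omega$, and $g^\sharp=0$ outside $\Omega$. Integration gives $\|g^\sharp\|_2=o(\|g\|_2)$.

The step function with values $f_i/\rho$ on the cells differs from $g$ by at most $g^\sharp$. This proves the first two claims. With (6.3), which removes the factors $\chi$, it also gives, for any smooth compactly supported $K$,
$$f^TBf=(u/\kappa)\,h^N\{\mathcal E_K(g)+o(\|g\|_2^2)\}.\tag{6.4}$$

*Localization.* We average over windows, as in the IMS localization formula [5]. Take $w$ as in Lemma 6.2 with $\int w^2\ge1-e$. Put $G_x=w((\cdot-x)/R)g$ and
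$$K'(t)=K_*(t)\int w(x)w(x+t/R)\,dx.$$
Then $K'$ is bounded, even and compactly supported, $\|K'\|_2\le1$, and
$$\mathcal E_{K'}(g)=R^{-N}\int\mathcal E_{K_*}(G_x)\,dx,\qquad R^{-N}\int\|G_x\|_2^2\,dx=\|g\|_2^2\int w^2.$$

If $x+[0,R]^N\not\subset\Omega$, then $G_x$ is supported in $\Omega_R$ and $|\mathcal E_{K_*}(G_x)|\le\kappa^{-1}R^N\|G_x\|_2^2$. By (6.3), these $x$ contribute $o(\|g\|_2^2)$ to both integrals. For the other $x$, apply Lemmas 6.1 and 6.2. Since $|\Omega|\le\|g\|_2^2$, we obtain
$$\liminf\frac{\mathcal E_{K'}(g)}{\|g\|_2^2}\ge\kappa\{(1+p)(1-e)-p(1+e+cR^{-2\beta})\}.$$
Choose $e$ and then $R$ so that the right side exceeds $\kappa(1-\eta/2)$.

Finally, set $K'$ to zero on a small ball around $0$ and mollify it. This does not increase the $L_2$ norm, and it can be done with an $L_1$ change of at most $\kappa\eta/2$. Normalizing in $L_2$ can only increase the resulting positive lower bound. Now use (6.4). ∎

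**Lemma 6.4.** *For each $\eta\in(0,1)$ there are $R$, a constant $c_1<1$ and a symmetrically distributed random tile $G$ on $[0,R]^N$, supported in a fixed compact subset of the interior, such that*
$$[\![G]\!]\le c_1,\qquad\mathbb E\|G\|_2^2>(1-\eta)R^N,\qquad\mathbb E\langle G,G'\rangle^2\le(\kappa+\eta)^2R^N,$$
*where $G'$ is an independent copy of $G$.*

*Proof.* Take $X$ with $C(0)=1$ and $\|C\|_2\le\kappa+\eta$. Take $w$ as in Lemma 6.2 with $\int w^2\ge1-e$, and write $w_R=w(\cdot/R)$. The variables $M_R=R^{-N}\int_{[0,R]^N}X^2$ are uniformly integrable, being averages of identically distributed integrable variables. With an independent random sign, put
$$G=\pm(1+2e)^{-1}w_RX\,\mathbf 1_{\{M_R\le R^\beta\}}.$$
For large $R$, Lemma 6.2 gives $[\![G]\!]^2\le(1+2e)^{-1}$. Also $R^{-N}\mathbb E\|G\|_2^2\to(1+2e)^{-2}\int w^2$, which exceeds $1-\eta$ for small $e$. Lastly,
$$\mathbb E\langle G,G'\rangle^2\le\mathbb E\langle w_RX,w_RX'\rangle^2=\iint w_R^2(x)w_R^2(x')C(x-x')^2\,dx\,dx'\le R^N\|C\|_2^2.\qquad∎$$

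We turn to the errors. Write $\xi=(\xi_i(\epsilon))_i$ and $A(y)=(\partial_j\xi_i(y))_{ij}$, with $A=A(\epsilon)$. These matrices are symmetric, and $\|A(y)\|\le c$. Let $\Pi_k$ be the moving average operator over $W_k=\{-k,\dots,k\}^N$.

A sequence of finitely supported, possibly random vectors $v$ is *flat* if $\sum_i(\mathbb Ev_i^4)^{1/2}=O(1)$ and $\mathbb E|\nabla v|^2\to0$.

A sequence of symmetric matrices $B$ is *admissible* if:

- $B_{ij}=0$ unless $i,j\in\mathcal I_{\mathbf n}$ and $\|x_i-x_j\|\le ch$;
- $|B_{ij}|\le c\rho^2$;
- $B_{ij}-B_{i'j}=o(\rho^2)$ uniformly over $j$ and neighbouring sites $i,i'$.

Each row and column has $O(b)$ non-zero entries. Therefore, for fixed $k$,
$$\|B\|_F=O(1),\qquad\|B\|=O(b\rho^2),\qquad\|B-\Pi_kB\Pi_k\|=o(b\rho^2).\tag{6.5}$$
The matrix (3.2) is admissible, and Riemann sums give $2\|B\|_F^2\to1$.

The next lemma replaces mixing by integration by parts. The characteristic function argument is the one used for Gaussian functionals in [22]. Central limit theorems without mixing for conditionally centred fields appear in [3].

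**Lemma 6.5.** *Let Assumptions 1 and 3 hold.*

(i) *For deterministic finitely supported $v$, $\mathbb Ee^{\langle\xi,v\rangle}\le e^{c|v|^2}$.*

(ii) *For flat $v$, $\lim_k\limsup_{\mathbf n}\mathbb E|\Pi_kAv-Jv|^2=0$, and $v^TAv-J|v|^2\to0$ in $L_1$.*

(iii) *Let $v^1,\dots,v^m$ be deterministic and flat, with Gram matrix tending to $\Gamma$. Then $(\langle\xi,v^l\rangle)_l$ converges to $\mathcal N(0,J\Gamma)$, with all moments.*

(iv) *If $B$ is admissible and $2\|B\|_F^2\to\varsigma^2$, then $\xi^TB\xi-\operatorname{tr}(BA)\xrightarrow{D}\mathcal N(0,J^2\varsigma^2)$.*

*Proof.* (i) Use $\mathbb Ee^{\mathcal H(v,\epsilon)}=1$ and $\mathcal H(v,\epsilon)\ge\langle\xi,v\rangle-c|v|^2$.

Next, differentiate $\mathbb EF(\epsilon+v)=\mathbb E[F(\epsilon)e^{\mathcal H(v,\epsilon)}]$ at $v=0$. This gives
$$\mathbb E\,\partial_iF=\mathbb E\,\xi_iF.\tag{6.6}$$
By (i), this is legitimate whenever $F$ and $\partial_iF$ are bounded by polynomials in finitely many $\xi_j$, as they are below.

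For a finitely supported vector $w$ of such functions, put $\partial^*w=\sum_i(\xi_iw_i-\partial_iw_i)$. Then $\mathbb E[F\,\partial^*w]=\mathbb E\sum_iw_i\partial_iF$. Since $\partial_i\partial^*w=(Aw)_i+\partial^*(\partial_iw)$, two applications give
$$\mathbb E(\partial^*w)^2=\mathbb E\,w^TAw+\mathbb E\sum_{i,j}\partial_iw_j\,\partial_jw_i\le c\,\mathbb E|w|^2+\mathbb E\|\partial w\|_F^2.\tag{6.7}$$
Put $S=\partial^*w$ and $\Theta=\sum_iw_i\partial_iS$. The same identity gives $\frac d{dt}\mathbb Ee^{\mathrm itS}=-t\,\mathbb E[\Theta e^{\mathrm itS}]$. Integrating this equation shows that, for a constant $\theta_0\ge0$,
$$\Theta\to\theta_0\text{ in }L_1\quad\Longrightarrow\quad S\xrightarrow{D}\mathcal N(0,\theta_0).\tag{6.8}$$

(ii) The field $\bar A_i=\sum_jA_{ij}$ is bounded, stationary and ergodic, with mean $J$. In
$$(\Pi_kAv)_i=|W_k|^{-1}\sum_{l\in W_k}\sum_jA_{i+l,i+l+j}\,v_{i+l+j},$$
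replace $v_{i+l+j}$ by $v_i$. The $\ell_2$ error is at most $c_k|\nabla v|$, because $\sum_j\|j\|\omega(\|j\|)<\infty$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\Pi_kAv-Jv|^2\le2\|(\Pi_k\bar A)_0-J\|_{L_4}^2\sum_i(\mathbb Ev_i^4)^{1/2}+2c_k^2\,\mathbb E|\nabla v|^2.$$
The ergodic theorem gives the first claim. The second follows because $\Pi_k$ is symmetric and $|v-\Pi_kv|\le c_k|\nabla v|$.

(iii) Apply (6.8) to a linear combination $w$ of the $v^l$. Then $\Theta=w^TAw$, so (ii) applies. Moments converge by (i).

(iv) The variable in question is $\partial^*w$ with $w=B\xi$, and
$$\Theta=2w^TAw-\sum_iw_i\operatorname{tr}(B\,\partial_iA).$$
By (i) and admissibility, $w$ is flat. Each trace is $O(\rho^2)$, so the last sum has $L_1$ norm $O(\hat{\mathbf n}^{1/2}\rho^2)=O(b^{-1/2})$. By (ii), it remains to prove that $|w|^2-J\|B\|_F^2\to0$ in $L_1$.

This difference is the average over $\mathcal I_{\mathbf n}$ of $\zeta_i=\hat{\mathbf n}(w_i^2-J|B_{i\cdot}|^2)$. These variables have bounded second moments. For any choice $i=i_{\mathbf n}$, the rows $\hat{\mathbf n}^{1/2}B_{i\cdot}$ are flat. Two rows have disjoint supports when $\|x_i-x_j\|>2ch$. Applying (iii) along subsequences gives $\mathbb E\zeta_i\zeta_j\to0$ uniformly over such pairs. The remaining pairs form a vanishing fraction, so the average tends to $0$ in $L_2$. ∎

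For variables whose σ-fields have mixing coefficient $\alpha$, we use the inequalities [6, §1.2.2]
$$|\operatorname{Cov}(U,U')|\le c\alpha\|U\|_\infty\|U'\|_\infty,\qquad|\operatorname{Cov}(U,U')|\le c\alpha^{1/2}\|U\|_{L_4}\|U'\|_{L_4}.\tag{6.9}$$
Call an array $(X_i)$ *local* if it is uniformly bounded and each $X_i$ is a centred function of $(\epsilon_j)_{j\in i+W}$, for a fixed finite set $W$.

**Lemma 6.6.** *Let Assumptions 1 and 4 hold. The error law may vary with $\mathbf n$, provided $c_0$ stays bounded. Let $X,X'$ be local and let $B$ be given by (3.2).*

(i) *For deterministic $v$ and $H$, $\operatorname{Var}\langle v,X\rangle\le c|v|^2$ and $\operatorname{Var}(X^THX')\le c\|H\|_F^2$. Moreover, $\mathbb EX^TBX'\to0$.*

(ii) *If $X$ is stationary and $\sum_j\mathbb EX_0X_j\to\varsigma$, then $X^TBX\xrightarrow{D}\mathcal N(0,\varsigma^2)$.*

*Proof.* A set of at most eight sites with diameter $t$ splits into two groups at distance at least $t/7$. The corresponding joint cumulant would vanish if the groups were independent. Applying (6.9) to each moment in the cumulant shows that it is $O((1+t)^{-\nu})$. Since $\nu>7N$, cumulants of order at most eight are absolutely summable over all indices but one, uniformly.

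(i) The first bound follows at once. The quantity $\operatorname{Cov}(X_iX_j',X_kX_l')$ is the sum of a fourth cumulant and two products of covariances. As a matrix indexed by $(i,j)$ and $(k,l)$, it has bounded absolute row sums, which gives the second bound. Finally, $B_{ij}=0$ when $\|i-j\|<c\ell$, for a small $c>0$. So the mean is $O(\hat{\mathbf n}\rho^2\ell^{N-\nu})=O(h^{-N/2}\ell^{N-\nu})=o(1)$.

(ii) Fix $k$. Cut $[0,1]^N$ into $k^N$ equal cubes and shrink each about its centre by the factor $1-1/k$. Let $B^l$ be the restriction of $B$ to the $l$-th shrunken cube, and let $T_l=X^TB^lX-\mathbb EX^TB^lX$. By (i),
$$\limsup\mathbb E\Big(X^TBX-\sum_lT_l\Big)^2\le c/k.$$

Let $\Gamma$ be the covariance matrix of $X$. A fixed shift of the rows changes $B^l$ by $o(1)$ in Frobenius norm, so $\|\Gamma B^l-\varsigma B^l\|_F\to0$. Hence
$$\operatorname{Var}T_l=2\operatorname{tr}(\Gamma B^l\Gamma B^l)+O(\hat{\mathbf n}\rho^4)\to\varsigma^2k^{-N}(1-1/k)^N.$$

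The joint cumulant of four products $X_iX_j$ is the sum, over indecomposable partitions of the eight indices, of the products of the cumulants of the blocks [2, Theorem 2.3.2]. Singletons contribute zero, so there are at most four blocks. Indecomposability means that the four factors $B^l_{ij}$ join the blocks into a connected graph.

Choose a spanning tree, bound the other factors by $c\rho^2$, and sum from the leaves to the root. Each tree edge contributes $O(b\rho^2)$ and the root contributes $O(\hat{\mathbf n})$. So the fourth cumulant of $T_l$ is $O(\hat{\mathbf n}b^3\rho^8)=O(h^N)$. It follows that $\limsup\mathbb E|T_l|^3\le ck^{-3N/2}$.

By (6.9), the characteristic function of $\sum_lT_l$ differs from the product of those of the $T_l$ by $O(\hat{\mathbf n}(\min_jn_j)^{-\nu})=o(1)$. By Taylor's formula, that product is asymptotically within $O(k^{-N/2})$ of $\exp\{-t^2\varsigma^2(1-1/k)^N/2\}$. Let $k\to\infty$. ∎

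### 6.2. Proof of Theorem 4.1

Under any $r\in\Sigma(\beta,L,M)$, the configurations $Z$ and $\epsilon+f$ agree on $\mathcal I_{\mathbf n}$. Sites of $\mathcal I'$ are at distance at least $\ell$ from its complement. By Assumption 3, $\mathbb E\sum_{i\in\mathcal I'}|\xi_i(Z)-\xi_i(\epsilon+f)|$ is smaller than every power of $1/\hat{\mathbf n}$. Also $\sum_{i\in\mathcal I'}\xi_i(\epsilon+f)^2=O_P(\hat{\mathbf n})$. Hence
$$JT_{\mathbf n}=\xi(\epsilon+f)^TB\,\xi(\epsilon+f)+o_P(1).\tag{6.10}$$
Since $K$ vanishes near $0$,
$$\sup_y|\operatorname{tr}(BA(y))|\le c\hat{\mathbf n}\rho^2\sum_{\|j\|\ge c\ell}\omega(\|j\|)\to0.\tag{6.11}$$
Take $f=0$ and apply Lemma 6.5(iv). ∎

### 6.3. Proof of Theorem 4.2

The level follows from Theorem 4.1. For the power, consider any sequence $r\in\Lambda(\rho)$. Passing to a subsequence, we may assume that $\|r-r_0\|_\infty$ either stays bounded away from $0$ or tends to $0$.

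In the first case, equicontinuity of $\Sigma(\beta,L,M)$ keeps some cube average of $f$ away from $0$. Thus $\mathbb P_r(\mathcal A_k)\to1$.

In the second case, put $D=\xi(\epsilon+f)-\xi$. Its Jacobian is $\partial D=A(\epsilon+f)-A$, and Assumption 3 gives
$$|D|\le c|f|,\qquad|D-Af|\le c\|f\|_\infty|f|,\qquad\|\partial D\|\le c\|f\|_\infty.$$
By Lemma 6.3, $b\rho^2|f|^2=O(V)$ and $f/|f|$ is flat.

The cross term is $\xi^TBD=\partial^*(BD)+\operatorname{tr}(B\,\partial D)$. The trace tends to $0$ by (6.11). By (6.7),
$$\mathbb E(\partial^*(BD))^2\le c\|B\|^2|f|^2+c\|B\|_F^2\|f\|_\infty^2=o(V).$$

For fixed $k$, (6.5) gives $D^TBD=(\Pi_kAf)^TB(\Pi_kAf)+o(V)$. Letting $k\to\infty$ in Lemma 6.5(ii), we get $D^TBD=J^2f^TBf+o_P(V)$. Hence, by (6.10) and Lemma 6.3,
$$T_{\mathbf n}\ge J^{-1}\xi^TB\xi+V\{(1-\eta)Ju+o_P(1)\}.$$
The first term tends in law to $\mathcal N(0,1)$. The expression in braces is positive with probability tending to one, and $V\ge1$. This proves the bound. The last statement follows by a diagonal choice of $\eta$. ∎

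### 6.4. Proof of Theorem 4.3

*The prior.* We replace the random signs of [13] by random tiles. Fix $\eta$, and let $G_k$ be independent copies of the tile of Lemma 6.4. Put
$$\rho_1=(1-\eta)^{-1/2}\rho,\qquad h_1=(\rho_1/L)^{1/\beta},\qquad m=\lfloor1/(Rh_1)\rfloor,$$
$$r=r_0+F,\qquad F(x)=\rho_1\sum_{k\in\{0,\dots,m-1\}^N}G_k(x/h_1-Rk).$$
Uniformly over realizations, $[F]\le c_1L$ and $\|F\|_{C^s}\to0$.

By Assumption 2, there is $t>0$ such that $[r_0]_Q\le(1-c_1)L$ on cubes of side $t$. This gives the Hölder condition of order $s$ for $r$ at distances up to $t$. At larger distances it follows, for large $\mathbf n$, from $L'<L$ and $\|F\|_{C^s}\to0$. The remaining conditions follow in the same way, so $r\in\Sigma(\beta,L,M)$.

By the law of large numbers, $\|F\|_2^2/\rho^2$ tends in probability to $R^{-N}\mathbb E\|G\|_2^2/(1-\eta)>1$. So $r\in\Lambda(\rho)$ with prior probability tending to one.

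*Factorization.* We reveal the errors outside $\mathcal I_{\mathbf n}$, which can only help a test. Under $H_0$, the likelihood ratio of the mixture is then $\mathcal L=\mathbb E_Fe^{\mathcal H(f,\epsilon)}$, where $f_i=F(x_i)$ and $\mathbb E_F$ averages over the prior.

Write $f=\sum_kf^k$, one term for each tile. The supports are at mutual distance at least $c\ell$. For finitely supported $v,v'$,
$$|\mathcal H(v+v',y)-\mathcal H(v,y)-\mathcal H(v',y)|\le\sum_{i,j}\omega(\|i-j\|)|v_i||v_j'|.$$
Adding the tiles one at a time and using the rapid decay of $\omega$, we obtain, with a uniform $o(1)$,
$$\mathcal L=e^{o(1)}\prod_k\mathcal L_k,\qquad\mathcal L_k=\mathbb E_Fe^{\mathcal H(f^k,\epsilon)}.$$

*Expansion.* Put $\varepsilon^2=\hat{\mathbf n}h_1^N\rho_1^2$. Then $\varepsilon\to0$, $\rho/\varepsilon\asymp b^{-1/2}\to0$ and
$$m^N\varepsilon^4\to2R^{-N}(u/\kappa)^2(1-\eta)^{-2-2p}.$$
Let $S_k=\langle\xi,f^k\rangle$ and $Q_k=(f^k)^TAf^k=O(\varepsilon^2)$. Taylor's formula gives
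$$\mathcal H(\pm f^k,\epsilon)=\pm(S_k+C_k)-Q_k/2+O(b\rho^4),$$
where the cubic term satisfies $C_k=O(b\rho^3)=o(\varepsilon^3)$, and $b\rho^4=o(\varepsilon^4)$. These bounds are deterministic.

By Lemma 6.5(i), $S_k/\varepsilon$ is uniformly sub-Gaussian. The symmetry of $G$ now gives
$$\mathcal L_k=e^{o(\varepsilon^4)}\,\mathbb E_F\big[\cosh(S_k+C_k)e^{-Q_k/2}\big]=1+\zeta_k+\zeta_k'+o(\varepsilon^4)$$
in $L_3$, uniformly in $k$, where
$$\zeta_k=\tfrac12\mathbb E_F(S_k^2-Q_k),\qquad\zeta_k'=\tfrac1{24}\mathbb E_F(S_k^4-6S_k^2Q_k+3Q_k^2).$$
These variables are $O(\varepsilon^2)$ and $O(\varepsilon^4)$ respectively, in every $L_q$ with $q<\infty$. There are $O(\varepsilon^{-4})$ tiles, so $\sum_k\mathbb E|\mathcal L_k-1|^3\to0$. Therefore
$$\log\mathcal L=\sum_k\zeta_k+\sum_k\zeta_k'-\frac12\sum_k\zeta_k^2+o_P(1).\tag{6.12}$$

*Limits.* The first sum equals $\xi^TB'\xi-\operatorname{tr}(B'A)$, with $B'=\frac12\mathbb E_Fff^T$. This matrix is block diagonal and admissible. By Riemann sums and Lemma 6.5(iv), the sum tends in law to $\mathcal N(0,u_1^2)$, where
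$$u_1^2=v_0\lim m^N\varepsilon^4,\qquad v_0=\tfrac12J^2\,\mathbb E\langle G,G'\rangle^2>0.$$

For the other two sums, take any sequences of indices $k\ne l$, and fix finitely many realizations of the tiles at these positions. The vectors $f^k/\varepsilon$ and $f^l/\varepsilon$ are flat. By Lemma 6.5(iii), the variables $S/\varepsilon$ converge with all moments to a Gaussian family. Its covariance is $J\langle G,G'\rangle$ within one position and $0$ across the two. By Lemma 6.5(ii), the bounded variables $Q/\varepsilon^2$ tend in probability to $J\|G\|_2^2$.

In the limit, the integrands of $\zeta$ and $\zeta'$ are Hermite polynomials of degrees 2 and 4. Fubini's theorem and dominated convergence over the realizations give
$$\varepsilon^{-4}\mathbb E\zeta_k^2\to v_0,\qquad\varepsilon^{-8}\mathbb E\zeta_k^2\zeta_l^2\to v_0^2,\qquad\varepsilon^{-8}\mathbb E\zeta_k'\zeta_l'\to0.$$
The convergence is uniform in $k\ne l$, because the sequences were arbitrary. By Chebyshev's inequality, $\sum\zeta_k^2\to u_1^2$ and $\sum\zeta_k'\to0$ in probability. So (6.12) gives $\log\mathcal L\xrightarrow{D}\mathcal N(-u_1^2/2,u_1^2)$.

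*Conclusion.* With $t=\exp(u_1z-u_1^2/2)$, every test satisfies
$$R_1+tR_0\ge\mathbb E\min(\mathcal L,t)-o(1)\to\Phi(z-u_1)+t\alpha_1.$$
Thus (2.1) implies $\liminf R_1\ge\Phi(z-u_1)$. By Lemma 6.4, $u_1\le Ju(1+\eta/\kappa)(1-\eta)^{-1-p}$. Let $\eta\to0$. ∎

### 6.5. Proof of Theorem 4.4

*The value of $J^*$.* If $F$ depends only on the sites of $W_k$, then (6.9) gives, for every finite set $E$,
$$\operatorname{Var}\sum_{i\in E}F(\theta_i\epsilon)\le c|E|k^N\|F(\epsilon)\|_{L_4}^2.\tag{6.13}$$
Take $F(y)=\sin(ty_0)/t$ with rational $t\to0$. Then $\mu(F)\to1$, and $\sigma^2(F)\to\tau^2$ by (6.13). Optimizing over multiples of $F$ gives $J^*\ge1/\tau^2>0$.

Suppose that Assumption 3 also holds. Setting the coordinates outside $W_k$ to zero changes $\xi_0(\epsilon)$, in $L_4$, by less than every power of $1/k$. Trigonometric polynomials with rational frequencies are dense in $L_4$ of any probability measure on $\mathbb R^{W_k}$. So there are such polynomials $F^{(k)}$ on $W_k$ for which $\|F^{(k)}-\xi_0\|_{L_4}$ decreases faster than every power.

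Apply (6.13) to each term of $\xi_0-F^{(k)}=\sum_{l\ge k}(F^{(l+1)}-F^{(l)})$. This gives $\sigma^2(F^{(k)})\to\sum_j\mathbb E\xi_0\xi_j=J$. By (6.6), $\mu(F^{(k)})=\sum_{j\in W_k}\mathbb EF^{(k)}\xi_j\to J$. Hence $J^*\ge J$. The reverse inequality will follow from the risk bound and Theorem 4.3.

*Fixed $d$.* Let $\mu=\mathbb E\dot{\mathbf F}(\epsilon)$, and let $S$ be the long-run covariance matrix of $\mathbf F(\theta_i\epsilon)$. Put $\mathbf c=(S+d^{-1}\mathrm{Id})^{-1}\mu$, $\varsigma=\mathbf c^TS\mathbf c$ and
$$J_d=\mathbf c^T\mu=\sup_{t\in\mathbb R^d}\{2t^T\mu-t^TSt-|t|^2/d\}.$$
Then $\varsigma\le J_d$ and $J_d\uparrow J^*$.

Let $\mathcal P_d$ be the set of laws satisfying Assumption 4 with $c_0\le d$, $\mathbb E\epsilon_0^4\le d$ and $J_d\ge d^{-1/4}$. Put $u_d=(1-1/d)u$, and take $d$ so large that $u_d>d^{-1/2}$. We claim that, uniformly over $\mathcal P_d$,
$$R_0\le\alpha_1+o(1),\qquad R_1\le\Phi(z-J_du_d+d^{-3/4})+o(1).\tag{6.14}$$

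Take any sequences of laws in $\mathcal P_d$ and of alternatives, and pass to a subsequence on which $(\mu,S)$ converges. We use the same symbols for the limits. Under $H_0$ we set $f=0$ and $V=1$.

By (6.13) and Chebyshev's inequality, the first two rejection events have null probability tending to $0$. By equicontinuity, they also reject with probability tending to one unless
$$\|f\|_\infty\le c(\log\hat{\mathbf n})^{-\min(\beta,1)},\qquad|\bar f|\le2\hat{\mathbf n}^{-1/2}\log\hat{\mathbf n}=o(\rho).$$
We may therefore assume these two bounds.

Let $X_i=\mathbf F(\theta_i\epsilon)-\mathbb E\mathbf F(\epsilon)$. Let $m_i$ and $X_i'$ be the mean and the centred part of $\mathbf F(\theta_i(\epsilon+f))-\mathbf F(\theta_i\epsilon)$. For large $\mathbf n$ and $i\in\mathcal I'$,
$$U_i=X_i+X_i'+m_i-e,\qquad e=\bar X+\bar X'+\bar m.$$
The components of $X$ are local arrays, and those of $X'$ are $\|f\|_\infty$ times local arrays. Taylor's formula and Lemma 6.3 give
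$$\Big(\sum_i|m_i-\mu f_i|^2\Big)^{1/2}\le c\big(|\nabla f|+\|f\|_\infty|f|\big)=o(\rho\sqrt{\hat{\mathbf n}V}).$$
Consequently $e=o_P(\rho\sqrt V)$. Also $U_i-X_i=O(\|f\|_\infty+|\bar X|)=o_P(q^{-N})$, uniformly in $i$.

If $U$ is replaced by $X$ in $\hat S$, the mean tends to $S$ and, by Lemma 6.6(i), the variance is $O(q^N/\hat{\mathbf n})$. So $\hat S\to S$ in probability. Similarly $\hat\mu\to\mu$, and hence $\hat{\mathbf c}\to\mathbf c$.

Expand $\sum B_{ij}U_iU_j^T$ and use Lemma 6.6(i) and (6.5).

- The terms pairing $X'$ with $X$ or $X'$ are $o_P(1)$.
- The terms pairing $X+X'$ with $m$ or $e$ are $O_P(b\rho^3\sqrt{\hat{\mathbf n}V})=o_P(V)$.
- The term quadratic in $m-e$ is $\mu\mu^Tf^TBf+o_P(V)$, where $f^TBf=O(V)$.
- The term quadratic in $X$ is $O_P(1)$.

So the left side of (3.3) equals
$$\sum_{i,j}B_{ij}(\mathbf c^TX_i)(\mathbf c^TX_j)-z\varsigma+J_d^2f^TBf+o_P(V).$$
By Lemma 6.6(ii), the first term tends in law to $\mathcal N(0,\varsigma^2)$. This proves the level bound in (6.14), also when $\varsigma=0$.

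Under the alternative, Lemma 6.3 and $V\ge1$ bound the limiting acceptance probability by
$$\mathbb P\{\varsigma(\zeta-z)\le1/d-J_d^2u_d\},\qquad\zeta\sim\mathcal N(0,1).$$
The right side of the inequality is negative, $\varsigma\le J_d$ and $J_d\ge d^{-1/4}$. This proves (6.14).

*Growing $d$.* For each large $d$, the two remainders in (6.14) are at most $1/d$ from some lattice on, uniformly over $\mathcal P_d$. Let $d\to\infty$ so slowly that this always holds. The choice does not involve the true law. Every law satisfying Assumption 4 lies in $\mathcal P_d$ for all large $d$, and $J_d\uparrow J^*$. The theorem follows. ∎

### 6.6. Proof of Proposition 4.1

Let $C\in\mathcal C$ with $C(0)=1$. It has a spectral probability density $\phi$, and $\int\|\lambda\|^2\phi=\mathbb E\|\nabla X\|^2\le1$.

The probability density $\phi_0(\lambda)=c(1-N\|\lambda\|^2/(N+4))_+$ satisfies $\int\|\lambda\|^2\phi_0=1$. Hence
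$$\int\phi_0\phi\ge c\Big(1-\frac N{N+4}\Big)=\int\phi_0^2.$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|C\|_2^2\ge(2\pi)^N\int\phi_0^2=\kappa_0^2$.

For the upper bound, let $E(t)=\frac4\pi\sum_{k\text{ odd}}k^{-2}\cos kt$ be the triangular wave with slopes $\pm1$. Put $X(x)=\|\lambda\|^{-1}E(\langle\lambda,x\rangle+U)$, where $\lambda$ has density $\|\lambda\|^2\phi_0(\lambda)$ and $U$ is an independent uniform phase. This field is stationary and 1-Lipschitz. If $C_0$ is the Fourier transform of $\phi_0$, its covariance is
$$C(t)=\frac8{\pi^2}\sum_{k\text{ odd}}k^{-4}C_0(kt).$$
So $C(0)=\pi^2/12$ and $\|C\|_2\le\kappa_0\pi^2/12$. Apply (6.2) with $p=N/4$. ∎
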